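\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\cin}{\mathrm{in}}
\newcommand{\cout}{\mathrm{out}}
\newcommand{\goal}{\mathcal{X}_{\mathrm{goal}}}

\title{Undecidability of Synthesis for Timed Game Abstractions\\ and Decoupled Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that controller synthesis is undecidable for the timed games with extended update maps that Sloth and Wisniewski introduced as abstractions of control systems. The result holds for one fixed decoupled plant, for the objective of reaching a box by a deadline, and for memoryless as well as arbitrary strategies.

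The cause is that independent components share a switching signal. Let the vector fields of the components be rational combinations of finitely many given smooth fields. If some Lie bracket of length three of these fields is nonzero, then exact time-bounded reachability is undecidable, although there are no obstacles and the switching is unrestricted. If all such brackets vanish and the fields are complete, then with $N$ controls every reachable state is reached with fewer than $N^2$ switches.

For scalar polynomial fields with rational coefficients, reachability between rational points with finitely many switches is decidable exactly when the given fields are constant multiples of one field. An example shows that exact reachability is undecidable already for uncoupled stable first-order affine systems.
\end{abstract}

\section{Introduction}\label{sec:intro}

Decomposition is a standard remedy for complexity in control design. A large system is split into components of low dimension, and each component is analyzed separately. The most favorable outcome is a collection of scalar equations that have nothing in common but the input.

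The corresponding tool in computer science is the parallel composition of timed automata \cite{AD}. Here the composition is no obstacle to decidability. Reachability games on timed automata can be solved \cite{AMPS}, and efficient algorithms are available \cite{CDFLL}.

Sloth and Wisniewski \cite{SW} connect the two. They slice the state space by level sets of several Lyapunov functions, and follow the passage through each slice with a pair of clocks. The result is a composition of one-dimensional timed games that share the choice of control. When the control changes, the clocks undergo an affine update. They observe that existing tools do not support this update, so automatic synthesis for their games is left open.

The goal of this paper is to settle that question, and to determine when a shared switching signal makes a collection of independent components undecidable.

Many extensions of timed automata are undecidable, among them automata with skewed clocks \cite{HKPV} or general updates \cite{BDFP}, and systems with piecewise constant derivatives \cite{AMP}. In some models this persists under a time bound \cite{BDGORW}. These proofs prescribe when each mode may be used. In the games of \cite{SW}, controllable actions have no guards, and no slice-family can read another.

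For unrestricted switching with constant rates, scheduling inside a convex polytope is tractable \cite{ATW}. Undecidability has been obtained by adding obstacles \cite{KKSTT} or temporal constraints \cite{BOS}. For decoupled stable affine modes, safe scheduling in a box is decidable in polynomial time \cite{W}. The closest result without constraints is due to Ouaknine, Pouly, Sousa-Pinto and Worrell \cite{OPSW}. They show that membership in a semigroup generated by matrix exponentials is decidable for commuting matrices and undecidable in general, by a reduction from Hilbert's tenth problem. Uniform stability of continuous-time switched linear systems has also recently been shown undecidable \cite{US}. These reductions design the matrices they need. In contrast, Theorem~\ref{thm:main} below works with any prescribed type of component that has a nonzero bracket of length three.

In this paper, a guard is replaced by components that record its violation irreversibly, so that a terminal condition enforces it at all earlier times. There are two main results. Theorem~\ref{thm:game} shows that synthesis is undecidable for the games of \cite{SW}. Theorem~\ref{thm:main} shows that one nonzero bracket of length three makes exact time-bounded reachability undecidable for compositions with arbitrary rational coefficients. Proposition~\ref{prop:two} gives the opposite behavior for complete fields without such a bracket. This yields exact decidability criteria for polynomial flows and for scalar polynomial fields. The undecidability results concern exact objectives, and they do not contradict decision procedures that allow a positive tolerance, such as \cite{L}.

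Three ideas are borrowed. Counters are simulated by emptying continuous places under zero tests, in the spirit of \cite{BH,KKSTT,BOS}. The simulation is fitted into bounded time by shrinking its steps, as in \cite{BDGORW}. The irreversible record in Theorem~\ref{thm:main} is the quadratic drift known as an obstruction to local controllability \cite{S,BM}.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:guarded} translates a counter program into a guarded system, and Section~\ref{sec:game} turns this system into a timed game. Section~\ref{sec:properties} treats general compositions. An example is worked out in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
The flow of a vector field $X$ is written $e^{tX}$, and $[X,Y]$ is the Lie bracket. The length of an interval $S$ is $|S|$. For a subspace $L$, the space of linear forms vanishing on $L$ is $L^\perp$. The support of a vector is the set of indices of its nonzero coordinates. The number $\chi(P)$ is $1$ if the statement $P$ holds and $0$ otherwise.

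\section{Preliminaries}\label{sec:prelim}

This section defines the systems, the games and the programs used in the reductions.

\begin{definition}[Signal]
Let $K_U$ be a finite set of controls, each with a locally Lipschitz vector field $f_g$. A \emph{relaxed signal} on $[0,T]$ is a family of measurable functions $u_g\geq0$ with $\sum_g u_g=1$. It drives the system
\[
\dot z=\sum_{g\in K_U}u_g(t)f_g(z).
\]
It is a \emph{switching signal} if each $u_g$ takes values in $\{0,1\}$. It is a \emph{finite signal} if, in addition, it is constant on each of finitely many intervals covering $[0,T]$, called arcs. We write $T_g=\int_0^Tu_g\,dt$.
\end{definition}

The system is \emph{decoupled} if $z=(z_1,\dots,z_k)$ and $f_g(z)=(f_{1,g}(z_1),\dots,f_{k,g}(z_k))$.

\begin{definition}[Composition]
Let $\F$ be the set of rational linear combinations of fixed smooth vector fields $X_1,\dots,X_m$ on an open subset of $\R^d$. A \emph{composition over $\F$} is a decoupled system with all $f_{i,g}\in\F$. It is specified by its rational coefficients. We call $\F$ \emph{two-step} if $[X,[Y,Z]]=0$ for all $X,Y,Z\in\F$.
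\end{definition}

We need the games of \cite{SW} only for decoupled plants with scalar components, with the coordinates as partitioning functions. Let $\mathcal X=[-R,R]^k$, and assume that no $f_{i,g}$ has a zero. For each $i$, finitely many thresholds divide $[-R,R]$ into closed intervals, called slices. A product of slices is a cell. Under a control $g$, the sign of $f_{i,g}$ makes one end of a slice $S$ its \emph{entry} and the other its \emph{exit}. Put
\[
\underline t=\frac{|S|}{\max_S|f_{i,g}|},\qquad
\overline t=\frac{|S|}{\min_S|f_{i,g}|}.
\]

\begin{definition}[Timed Game Abstraction]\label{def:game}
A location consists of a cell and a control. For each $i$ there are two clocks $c_1^i,c_2^i$. With the times of the current slice and control, write $\underline\theta_i=c^i_1/\overline t$ and $\overline\theta_i=c^i_2/\underline t$.
\begin{itemize}
\item The invariant is $\underline\theta_i\leq1$ for all $i$.
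\item The $i$th uncontrollable action, a \emph{crossing}, has the guard $\overline\theta_i\geq1$. It replaces the $i$th slice by its neighbor beyond the exit and resets $c^i_1,c^i_2$.
\item A controllable action, a \emph{switch}, replaces $g$ by any other control $g'$ and has no guard. The clocks are updated so that $(\underline\theta_i,\overline\theta_i)$ is unchanged if $f_{i,g}f_{i,g'}>0$, and becomes $(1-\overline\theta_i,1-\underline\theta_i)$ otherwise.
\end{itemize}
The initial data are a control and a point $z^0$ whose coordinates are thresholds. The game starts with all clocks zero, in the cell whose entries are the coordinates of $z^0$.
\end{definition}

\begin{remark}
This is the game of \cite[Procedure~1]{SW}, with the update map and the tightest bounds of \cite[Theorem~1]{SW}. An update can produce a negative clock value. The proofs below are valid whether such a switch is allowed or forbidden.
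\end{remark}

\begin{definition}[Strategy]
A strategy assigns to each finite run either a switch or the decision to wait. It is \emph{memoryless} if it depends only on the current location, and hence not on the clocks. Time passes only while the strategy waits and the invariant holds. If the strategy waits and time cannot pass, the environment must take an enabled crossing. The environment also orders simultaneous actions. Given a union of cells $\goal$ and a deadline $T$, the strategy \emph{wins} if every play enters a cell of $\goal$ after finitely many actions and no later than time $T$.
\end{definition}

The following lemma relates the clocks to the plant. Its first part is the soundness property of \cite{SW}.

\begin{lemma}\label{lem:interval}
Let $z$ be the solution from $z^0$ under the controls of a play, for as long as it stays in the interior of $\mathcal X$.
\begin{enumerate}
\item Against any strategy, the environment can play so that $z$ always lies in the current cell.
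\item Suppose that time has passed only in locations where each $f_{i,g}$ is constant on its slice. Then $z$ lies in the current cell. The $i$th crossing is enabled exactly when $z_i$ is at the exit of its slice, and time cannot pass in that case.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_i$ be the interval whose ends lie at the signed distances $\underline\theta_i|S|$ and $\overline\theta_i|S|$ from the entry of the current slice $S$, measured towards the exit. A switch leaves $I_i$ unchanged. During a delay, its rear and front ends move with the least and the greatest speed of $f_{i,g}$ on $S$. The invariant says that the rear end has not passed the exit, and the guard says that the front end has reached it. A crossing replaces $I_i$ by that exit point.

For the first claim, let the environment cross whenever $z_i$ is at the exit. By induction $z_i\in I_i\cap S$. Hence the invariant always holds, and the guard holds when it is needed. For the second claim, the relations $I_i=\{z_i\}$ and $\underline\theta_i=\overline\theta_i\in[0,1]$ are preserved by every step.
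\end{proof}

\begin{definition}[Counter Program]
A counter program is a finite directed graph with an initial node $q_0$ and a final node $q_f\neq q_0$, acting on counters $n_1,n_2\in\mathbb N$. The final node has no outgoing edge. Every other node is of one of two kinds.
\begin{itemize}
\item It has one outgoing edge, which is idle or increments one counter.
\item It \emph{tests} a counter $n_j$ and has two outgoing edges. The \emph{zero edge} is taken if $n_j=0$. Otherwise the \emph{decrement edge} is taken, and $n_j$ decreases by one.
\end{itemize}
The program \emph{halts on $a$} if it reaches $q_f$ from $q_0$ with $(n_1,n_2)=(a,0)$ initially.
\end{definition}

There is a program for which halting on a given $a\in\mathbb N$ is undecidable \cite[Chapter~14]{M}. We fix it for the rest of the paper. By adding clearing loops and idle edges, we arrange the following. Both counters are zero on halting. No edge enters $q_0$, and only idle edges enter $q_f$. Every edge joins two distinct nodes, and no two edges join the same pair, in either direction.

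\section{Generation of Guarded System from Counter Program}\label{sec:guarded}

The program is first simulated by a system with constant velocities, whose guards are linear subspaces. The guards are removed in the later sections.

A \emph{guarded system} assigns to each control $h$ a velocity $v_h$ and a subspace $L_h$ containing $v_h$. The control is \emph{available} at $x$ if $x\in L_h$. A signal with trajectory $x(\cdot)$ is \emph{legal} if, for almost all $t$, $u_h(t)>0$ implies $x(t)\in L_h$. We allow any number of \emph{pauses}, which are controls with velocity zero that are available everywhere. Since the guards are subspaces, a legal trajectory remains legal when state and time are scaled by the same positive factor.

\begin{procedure}\label{proc:guarded}
Add to the program a cycle $q_f\to q_f'\to q_f''\to q_f$ with idle edges. Its three nodes are called cycle nodes. Give its edges the factors $\alpha_e=4/3,\ 3/2,\ 2$, whose product is $4$. Give each program edge the factor $\alpha_e=1/4$.
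\begin{itemize}
\item \textbf{States:} There is a real coordinate $x_{q,j}$ for each \emph{place} $(q,j)$, where $q$ is a node and $j\in\{0,1,2\}$. The unit vectors are $\mathbf 1_{q,j}$. The configuration $(q,n_1,n_2)$ at scale $\rho>0$ is the point
\[
\rho\left(\mathbf 1_{q,0}+(n_1+\tfrac12)\mathbf 1_{q,1}+(n_2+\tfrac12)\mathbf 1_{q,2}\right).
\]
Let $x^a$ be $(q_0,a,0)$ at scale $4^{-a}$, and let $x^*$ be $(q_f,0,0)$ at scale $1$.

\item \textbf{Time form:} Put $\mu(x)=\sum_q w_q(2x_{q,0}+x_{q,1}+x_{q,2})$, where $w_q=1$ at cycle nodes and $w_q=-1$ elsewhere. Then $-3\leq\mu(x^a)<0$ and $\mu(x^*)=3$.

\item \textbf{Moves:} Let the edge $e=(q,q')$ change the counters by $(d_1,d_2)$. It gives three controls $h=(e,j)$, $j=0,1,2$, called moves, with source $\src(h)=(q,j)$ and target $\tgt(h)=(q',j)$. The form $\mu$ is positive on the vector
\[
\alpha_e\mathbf 1_{q',j}-\mathbf 1_{q,j}+\chi(j=0)\,(d_1\mathbf 1_{q,1}+d_2\mathbf 1_{q,2}).
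\]
Let $v_h$ be the multiple of this vector with $\mu(v_h)=1$.

\item \textbf{Guards:} The subspace $L_h$ consists of the vectors supported in
\[
A_h=\{(q',i)\mid i\leq j\}\cup\{(q,i)\mid i\geq j\}.
\]
For the move $(e,0)$ of a zero edge testing $n_l$, we also require $2x_{q,l}=x_{q,0}+4x_{q',0}$.

\item \textbf{Input and output:} Two further controls have $v_{\cin}=x^a$, $L_{\cin}=\R x^a$ and $v_{\cout}=-x^*$, $L_{\cout}=\R x^*$.
\end{itemize}
\end{procedure}

An edge is determined by its two nodes. Therefore, for moves $h$ and $h'$,
\begin{equation}\label{eq:unique}
\src(h),\tgt(h)\in A_{h'}\quad\Longrightarrow\quad h'=h.
\end{equation}

\begin{example}\label{ex:edge}
Start at $(q,n_1,n_2)$ at scale $\rho$, and run $(e,0)$, $(e,1)$, $(e,2)$, each until its source is empty. The first move transfers the unit $\rho$ and adds $d_j\rho$ to the place $(q,j)$. The other two transfer the counters. The result is $(q',n_1+d_1,n_2+d_2)$ at scale $\alpha_e\rho$.

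A zero edge can be started only if its counter is zero. A decrement edge can be started even if its counter $n_l$ is zero. In that case its first move leaves $-\rho/2$ at $(q,l)$, and $(e,l)$ can never empty this place.
\end{example}

The \emph{correct trajectory} starts at $x^a$ and executes the edges of the computation in this way. It is legal, and its coordinates are nonnegative. If the program does not halt, it converges to $0$ at time $-\mu(x^a)$. If the program halts, it arrives at $4^{-n}x^*$ for some $n\geq1$. It can then be extended by $n$ rounds of the cycle, and reaches $x^*$ at time $\mu(x^*)-\mu(x^a)\leq6$.

We next list the ways of leaving the correct trajectory. A \emph{junction} is a point with exactly one nonzero coordinate for each index $j$. Let $\mathcal R$ be the union of the following paths, formed with moves of program edges only.
\begin{enumerate}
\item[(R1)] The correct trajectory, without the extension.
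\item[(R2)] From each configuration on (R1) where the tested counter $n_l$ is zero, the moves $(e,0),\dots,(e,l-1)$ of the decrement edge $e$, each run until its source is empty.
\item[(R3)] From each junction $y$ on (R1) or (R2), the rays $y+tv_h$, $t>0$, where $y\in L_h$ and $y_{\src(h)}\leq0$.
\end{enumerate}
All segments of (R1) and (R2) begin and end at junctions. A junction among them has a negative coordinate only if it lies partway along an edge $e=(q,q')$ in (R2). This coordinate belongs to $q$. The support then meets both $q$ and $q'$, so only moves of $e$ are available, and their targets belong to $q'$. It follows that along every ray in (R3) the source is negative and the target is positive. In particular, the rays contain no junctions, and $0\notin\mathcal R$.

The move of a ray belongs either to an edge already begun or to a program edge ending at the current node. Since no decrement edge enters $q_f$,
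\begin{equation}\label{eq:nocycle}
\text{if the program does not halt on $a$, then all points of $\mathcal R$ vanish at the cycle nodes.}
\end{equation}

\begin{lemma}\label{lem:tree}
Consider a legal relaxed signal starting at a positive multiple of $x^a$. Assume that the program does not halt on $a$, or that only pauses and moves of program edges are used. After a possible initial use of the control $\cin$, the trajectory advances along the paths of one positive multiple of $\mathcal R$, for as long as it has not reached $0$. It can reach $0$ only if the program does not halt, and only by completing infinitely many moves.
\end{lemma}

\begin{proof}
We examine the motion near a point $y$ of a positive multiple of $\mathcal R$. The guards are closed, so only controls available at $y$ can be used nearby. The moves of the cycle and the control $\cout$ are excluded, either by assumption or by \eqref{eq:nocycle}.

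If $y$ is not a junction, it lies inside a segment or ray of a move $h$, and both $y_{\src(h)}$ and $y_{\tgt(h)}$ are nonzero. By \eqref{eq:unique}, only $h$ and the pauses are available.

Let $y$ be a junction. For each available move $h$, the set $A_h$ consists of the support of $y$ and one further place $p_h$, which is the source or the target of $h$. By \eqref{eq:unique}, $p_h\notin A_{h'}$ for every other available move $h'$. Let $U_h$ be the integral of $u_h$ since the arrival at $y$. Near $y$, the coordinate $x_{p_h}$ is a nonzero constant times $U_h$. Legality thus gives $u_{h'}U_h=0$ almost everywhere, and likewise $u_hU_{h'}=0$. Hence $U_hU_{h'}$ has derivative zero and vanishes. Consequently, at most one move is used near $y$. The control $\cin$ is available only at the initial junction. It increases the scale there, and becomes unavailable once some $U_h$ is positive.

If the move that is used has $y_{\src(h)}\leq0$, it follows a ray in (R3). Otherwise it starts an edge at a configuration, or it is the next move of the edge in progress. By Example~\ref{ex:edge}, it then follows (R1) or (R2).

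This local description can be continued until the signal ends or infinitely many segments have been completed. The latter is possible only on (R1), for a program that does not halt, and the limit is then $0$.
\end{proof}

Two problems will be used. Each has a set of controls $H$ and a starting point $x^s$.
\begin{itemize}
\item \textbf{Problem A:} $H$ contains all controls of Procedure~\ref{proc:guarded}, and $x^s=0$. A solution is a legal signal from $0$ to $0$ with $T_{\cin}>0$.
\item \textbf{Problem B:} $H$ contains the moves of the program edges, and $x^s=x^a$. A solution is a legal signal from a positive multiple of $x^a$ to $0$.
\end{itemize}

\begin{corollary}\label{cor:problems}
If the program halts on $a$, then Problem~A has a finite solution of length at most $8$ with $T_{\cin}=1$, and Problem~B has no relaxed solution. Otherwise, Problem~B has a switching solution of length at most $8$ that starts at $x^a$, and Problem~A has no finite solution.
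\end{corollary}

\begin{proof}
The solution of Problem~A uses $\cin$ for one time unit, follows the extended correct trajectory, and uses $\cout$ for one time unit. The solution of Problem~B is the correct trajectory. The negative claim for Problem~B is Lemma~\ref{lem:tree}.

Suppose Problem~A has a finite solution. At some time during an arc of $\cin$, the state is $\rho x^a$ with $\rho\neq0$. The reversed signal is also a finite solution, with trajectory $-x(T-t)$. We may therefore assume $\rho>0$. The remaining arcs lead from $\rho x^a$ to $0$. By Lemma~\ref{lem:tree}, this is impossible if the program does not halt.
\end{proof}

\section{Generation of Timed Game from Guarded System}\label{sec:game}

In this section, each guard is represented by scalar components that fall behind when it is violated. Every control must be transversal to every threshold, so the equations of $L_h$ cannot be used directly. They are replaced by inequalities.

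\begin{procedure}\label{proc:game}
Let $K_U$ be the set of all moves, including those of the cycle. Let $h^*$ be the last move of the cycle. Let $x^\dagger$ be the midpoint of the segment of $h^*$ that ends at $x^*$ in the round from $x^*/4$ to $x^*$. All choices below are rational.
\begin{itemize}
\item \textbf{Guard forms:} By \eqref{eq:unique}, $v_g\notin L_h$ for distinct moves $g,h$. Choose a basis $\Lambda_h$ of $L_h^\perp$ such that $\lambda(v_g)\neq0$ for all $\lambda\in\Lambda_h$ and $g\neq h$. The guard forms of $h$ are
\[
x_{\src(h)}\pm\lambda(x),\qquad x_{\tgt(h)}\pm\lambda(x),\qquad\lambda\in\Lambda_h.
\]
They are nonzero on $v_h$. After $\Lambda_h$ is multiplied by a large number, they are nonzero on every $v_g$. One of the forms $x_{\src(h)}+\lambda(x)$ is called the \emph{end form} of $h$.

\item \textbf{Test forms:} For a node $q$ testing $n_l$, take $x_{q,l}-x_{q,0}$ and add a combination of coordinates at other nodes, so that the sum is nonzero on every $v_g$. This is possible because each $v_g$ involves two nodes. At a configuration of $q$, the form has the value $\rho(n_l-\frac12)$.

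\item \textbf{Closing form:} List the guard and test forms as $\ell_1,\dots,\ell_{k-1}$, and let $s_i$ be the sign of $\ell_i(v_{h^*})$. Put $s_k=1$ and $\ell_k=M\mu-\sum_{i<k}s_i\ell_i$, with $M>0$ so large that $\ell_k(v_g)>0$ for all $g$. Thus $\sum_is_i\ell_i=M\mu$.

\item \textbf{Plant:} Put $\psi(r)=\min\{1,\max\{0,-r\}\}$ and $\delta=\frac12\min_{i,g}|\ell_i(v_g)|$. The plant is $\dot z=u$ with the feedbacks
\[
f_{i,g}(z_i)=\ell_i(v_g)-s_i\,\delta\,\psi(z_i)\,\chi(\text{$\ell_i$ is listed as a guard form of $g$}).
\]
None of these functions has a zero.

\item \textbf{Objective:} The initial point is given by $z^0_i=\ell_i(x^a)$, and the initial control is the first correct move. The goal and the deadline are
\[
\goal=\{z\in\mathcal X\mid s_i(z_i-\ell_i(x^\dagger))\geq0\text{ for all }i\},\qquad
T_a=\mu(x^\dagger)-\mu(x^a)<6.
\]

\item \textbf{Partition:} The thresholds of the $i$th component are $0$, $\ell_i(x^a)$ and $\ell_i(x^\dagger)$. The number $R$ is chosen independently of $a$, so that all thresholds, and all solutions from $z^0$ up to time $6$, lie in the interior of the box.
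\end{itemize}
\end{procedure}

Only the initial data, one threshold per component and the deadline depend on $a$. Each component has at most four slices, and all constants of the game are rational and computable from $a$.

\begin{theorem}\label{thm:game}
Consider the plant and the timed game generated by Procedure~\ref{proc:game}.
\begin{enumerate}
\item If the program halts on $a$, then a memoryless strategy wins.
\item Otherwise, no finite signal steers the plant to $\goal$ by time $T_a$, and no strategy wins.
\end{enumerate}
Consequently, the existence of a winning strategy is undecidable for the games of Definition~\ref{def:game}, for every class of strategies that contains the memoryless ones.
\end{theorem}

\begin{proof}
Suppose the program halts. With current control $h$, the strategy waits until the component of the end form of $h$ is in a slice below $0$. It then switches to the next move. At a test node, it chooses the zero edge if the component of the test form is in a slice below $0$, and the decrement edge otherwise. This rule depends only on the location.

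Let $\xi$ be the extended correct trajectory. We show by induction along a play that $z_i(t)=\ell_i(\xi(t))$, and that time passes only in locations with constant rates. The second part of Lemma~\ref{lem:interval} then applies throughout.

Let $h$ be the current move. On its segment of $\xi$, its guard forms equal $\xi_{\src(h)}$ or $\xi_{\tgt(h)}$. Before the end of the segment, the former value is positive, so the strategy waits. The latter value is nonnegative and increasing. If such a component is still in a slice below $0$, it is at the exit and must cross before time passes. Hence time passes only when all guard components of $h$ are in slices above $0$, and all rates are then constant.

At the end of the segment, the end form reaches the threshold $0$. Its crossing and the resulting switch occur without delay. At this junction, the relevant test form is nonzero and the end form of the next move is positive. Their slices show these signs, whatever the order of simultaneous crossings. Thus exactly one switch is made, and it is the correct one. There are finitely many moves, and finitely many crossings during each of them.

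At time $T_a$ we have $\xi(T_a)=x^\dagger$, and no switch is due. Every $z_i$ arrives at the threshold $\ell_i(x^\dagger)$ in the direction $s_i$. All $k$ crossings are forced at this time, so the play enters $\goal$.

Now suppose that the program does not halt. Take a finite signal, and let $x$ solve $\dot x=\sum_gu_gv_g$ with $x(0)=x^a$. Then $z_i=\ell_i(x)-s_iD_i$, where
\[
D_i(t)=\delta\int_0^tu_h\,\psi(z_i)\,d\tau\geq0
\]
if $\ell_i$ is listed as a guard form of $h$, and $D_i=0$ for the other forms. Since $\mu(x(t))=\mu(x^a)+t$,
\begin{equation}\label{eq:deficit}
\sum_is_i\bigl(z_i(t)-\ell_i(x^\dagger)\bigr)=M(t-T_a)-\sum_iD_i(t).
\end{equation}
Assume that $z(t)\in\goal$ for some $t\leq T_a$. Every term on the left of \eqref{eq:deficit} is nonnegative, and the right side is nonpositive. Therefore $t=T_a$, all $D_i$ vanish on $[0,T_a]$, and $\ell_i(x(T_a))=\ell_i(x^\dagger)$ for all $i$. Adding two guard forms of $h^*$ gives
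\begin{equation}\label{eq:arrive}
x_{\tgt(h^*)}(T_a)=x^\dagger_{\tgt(h^*)}>0.
\end{equation}
Moreover, the vanishing of the $D_i$ shows that on each closed arc of positive length with control $h$,
\begin{equation}\label{eq:ineq}
|\lambda(x)|\leq\min\{x_{\src(h)},x_{\tgt(h)}\}\qquad\text{for all }\lambda\in\Lambda_h.
\end{equation}

We prove by induction on the arcs that the signal is legal. If the preceding arcs are legal, an arc of $h$ starts at a point $y\in\mathcal R$, by Lemma~\ref{lem:tree}. If $y_{\src(h)}$ or $y_{\tgt(h)}$ is zero, then \eqref{eq:ineq} gives $y\in L_h$. If both are nonzero, then $y$ lies inside a segment or ray of some move $h'$. In that case $y\in L_{h'}$, and $h'=h$ by \eqref{eq:unique}. Since $v_h\in L_h$, the whole arc is legal in both cases.

Thus $x(T_a)\in\mathcal R$, and \eqref{eq:arrive} contradicts \eqref{eq:nocycle}. No finite signal meets the objective. By the first part of Lemma~\ref{lem:interval}, no strategy wins.
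\end{proof}

\begin{remark}
On these instances the game is winnable exactly when the plant can meet the objective. Hence the undecidability is not caused by conservatism of the abstraction. No other computable abstraction into a decidable class of games can give the correct answer on all of them.
\end{remark}

\section{Properties of Compositions}\label{sec:properties}

The feedbacks of Procedure~\ref{proc:game} were designed to record violations. This section shows that any smooth components do so, provided that one bracket of length three is nonzero.

\begin{lemma}\label{lem:bracket}
If $[X,[Y,Z]](z_0)\neq0$ for some $X,Y,Z\in\F$, then there are $X,Y\in\F$ with $[X,[X,Y]](z_0)\neq0$ and $Y(z_0)\neq0$.
\end{lemma}

\begin{proof}
Suppose $[X,[X,Y]](z_0)=0$ for all $X,Y\in\F$. Then the trilinear map $[X,[Y,Z]](z_0)$ is antisymmetric in its first two and in its last two arguments. It is therefore invariant under cyclic permutations, and the Jacobi identity makes it zero, contrary to the assumption. So choose $X,Y$ with $[X,[X,Y]](z_0)\neq0$. They cannot both vanish at $z_0$. If $Y(z_0)=0$, replace $Y$ by $X+Y$.
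\end{proof}

The next lemma is a symmetric form of the quadratic drift studied in \cite{S,BM}. Comparing two opposite perturbations removes the linear term, so no independence condition on the bracket is needed.

\begin{lemma}\label{lem:monitor}
Suppose $[X,[X,Y]](z_0)\neq0$. There is $\epsilon_0>0$ with the following property. Let $\ell:[0,T]\to[-\epsilon_0,\epsilon_0]$ be Lipschitz with $\ell(T)=0$. Let $b\geq0$ be bounded and measurable with $B=\int_0^Tb\,dt\leq\epsilon_0$. Let $z^\pm$ solve
\[
\dot z^\pm=\pm\dot\ell\,X(z^\pm)+b\,Y(z^\pm),\qquad z^\pm(0)=e^{\pm\ell(0)X}z_0.
\]
Then $z^+(T)=z^-(T)=e^{BY}z_0$ if and only if $b\ell=0$ almost everywhere.
\end{lemma}

\begin{proof}
Define $F(s,w)=(De^{sX}(w))^{-1}Y(e^{sX}w)$ near $(0,z_0)$. Then $F(0,\cdot)=Y$ and $F_{ss}(0,z_0)=Z$, where $Z=[X,[X,Y]](z_0)$. For $r\in[-1,1]$, let $w^r$ solve
\[
\dot w^r=b\,F(r\ell,w^r),\qquad w^r(0)=z_0.
\]
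Below, $C$ denotes constants that depend only on $X$, $Y$ and $z_0$. For small $\epsilon_0$, the solutions exist on $[0,T]$ and satisfy $|w^r-z_0|\leq C\epsilon_0$. Differentiation shows that $z^\pm=e^{\pm\ell X}w^{\pm1}$. Hence $z^\pm(T)=w^{\pm1}(T)$, while $w^0(T)=e^{BY}z_0$. If $b\ell=0$ almost everywhere, then $w^r$ does not depend on $r$. This proves one implication.

For the other, put $J_1=\int b|\ell|\,dt$ and $J_2=\int b\ell^2\,dt$. By the Cauchy--Schwarz inequality, $J_1^2\leq\epsilon_0J_2$. The first two derivatives $w',w''$ of $w^r$ with respect to $r$ start at zero and satisfy
\begin{align*}
\dot w'&=b\,(\ell F_s+F_ww'),\\
\dot w''&=b\,\bigl(\ell^2F_{ss}+2\ell F_{sw}w'+F_{ww}(w',w')+F_ww''\bigr).
\end{align*}
Gronwall's inequality gives $|w'|\leq CJ_1$, and then $|w''|\leq CJ_2$. The integrals of the last three terms in the second equation are bounded by $CJ_1^2$, $CBJ_1^2$ and $CBJ_2$. Also $|F_{ss}-Z|\leq C\epsilon_0$ along the solutions. Consequently,
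\[
|w''(T)-J_2Z|\leq C\epsilon_0J_2.
\]
Choose $\epsilon_0$ with $C\epsilon_0<|Z|$. If $J_2>0$, then $r\mapsto\langle Z,w^r(T)\rangle$ is strictly convex. It cannot take the same value at $-1$, $0$ and $1$.
\end{proof}

The lemma allows the guards of Problems~A and~B to be replaced by terminal conditions.

\begin{procedure}\label{proc:composition}
Take $X,Y,z_0$ from Lemma~\ref{lem:bracket}, and take $H$ and $x^s$ from Problem~A or~B. Put $\nu=1/|H|$ and $\eta=\nu/64$. For $h\in H$, let $\Lambda_h$ now be a rational basis of $L_h^\perp$ with coefficients in $[-1,1]$.
\begin{itemize}
\item \textbf{Controls:} $K_U$ consists of $H$ and one pause $\hat h$ for each $h\in H$.
\item \textbf{Reference component:} It has the field $\epsilon\nu Y$ under all controls, and starts at $z_0$.
\item \textbf{Balance components:} Consider the equations
\begin{subequations}\label{eq:balance}
\begin{align}
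\textstyle\sum_gT_gv_g&=-\eta Tx^s,\label{eq:b1}\\
T_{\cin}&=\eta T\qquad\text{(Problem A only)},\label{eq:b2}\\
T_h+T_{\hat h}&=\nu T\qquad(h\in H).\label{eq:b3}
\end{align}
\end{subequations}
Since $T=\sum_gT_g$, each scalar equation has the form $\sum_g\gamma_gT_g=0$. It contributes a component that starts at $z_0$ and has the field $\epsilon(\nu+\gamma_g)Y$ under $g$.
\item \textbf{Monitors:} For each $h\in H$ and $\lambda\in\Lambda_h$, two components start at $e^{\pm\epsilon\eta\lambda(x^s)X}z_0$. Under $g$, their fields are
\[
\pm\epsilon\lambda(v_g)X+\epsilon\,\chi(g\in\{h,\hat h\})\,Y.
\]
\end{itemize}
The vectors $v_g$ and $x^s$ and the numbers $\gamma_g$ are bounded independently of $a$. Fix a rational $\epsilon>0$, also independent of $a$, that is small enough for the following to hold up to time $1$. Lemma~\ref{lem:monitor} applies to all monitors, and the reference and balance components use only an interval of parameters on which $s\mapsto e^{sY}z_0$ is injective.
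\end{procedure}

The numbers of components and controls do not depend on $a$. All coefficients are computable from $a$, because $\epsilon$ and the coefficients of $X$ and $Y$ are fixed rational constants.

\begin{theorem}\label{thm:main}
Suppose that a bracket of length three of fields in $\F$ is nonzero at $z_0$.
\begin{enumerate}
\item In the composition generated from Problem~A, all components start at $z_0$. If the program halts on $a$, then for each $T\in(0,1]$ a finite signal brings them all to $e^{\epsilon\nu TY}z_0$ at time $T$. Otherwise, no finite signal brings them to a common point at any time in $(0,1]$.
\item Consider the composition generated from Problem~B. If the program does not halt on $a$, then a switching signal brings all components to $e^{\epsilon\nu Y}z_0$ at time $1$. Otherwise, no relaxed signal does so.
\end{enumerate}
Hence reachability at time $1$ is undecidable for compositions over $\F$, when the initial and final states are given as $e^Zz_0$ with $Z\in\F$. This holds for each of the three classes of signals, with fixed numbers of components and controls.
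\end{theorem}

\begin{proof}
Let $T\in(0,1]$ for Problem~A, and $T=1$ for Problem~B. Given a signal on $[0,T]$, let $x$ solve $\dot x=\sum_gu_gv_g$ with $x(0)=\eta Tx^s$. The monitors of $(h,\lambda)$ satisfy the differential equations of Lemma~\ref{lem:monitor} with
\[
\ell(t)=\epsilon\lambda(x(t)),\qquad b=\epsilon(u_h+u_{\hat h}).
\]

Suppose that all components coincide at time $T$. The reference component is at $e^{\epsilon\nu TY}z_0$, and a balance component is at $e^{\epsilon(\nu T+\sum\gamma_gT_g)Y}z_0$. By injectivity, all equations \eqref{eq:balance} hold. Equation \eqref{eq:b1} gives $x(T)=0$, and hence $\ell(T)=0$. Equation \eqref{eq:b3} gives $B=\epsilon\nu T$. Lemma~\ref{lem:monitor} now yields $u_h\lambda(x)=0$ almost everywhere, for all $h$ and $\lambda\in\Lambda_h$. The signal is therefore legal. Together with \eqref{eq:b2}, this shows that it solves the problem from which the composition was generated. Both negative claims follow from Corollary~\ref{cor:problems}.

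Conversely, take a solution provided by Corollary~\ref{cor:problems} and scale it by $\eta T$. It ends at $x=0$ after at most $8\eta T<\nu T$ time units. Then apply each pause $\hat h$ for the time $\nu T-T_h$. The total length is $|H|\nu T=T$, and \eqref{eq:balance} holds. The pauses take place at $x=0$ and the rest of the signal is legal, so $b\ell=0$ almost everywhere for every monitor. By Lemma~\ref{lem:monitor}, all components end at $e^{\epsilon\nu TY}z_0$.
\end{proof}

\begin{remark}
In the second part, the set reached at time $1$ by relaxed signals is compact, and it is the closure of the set reached by finite signals. Thus it is also undecidable whether finite signals come arbitrarily close to the target at time $1$.
\end{remark}

If there is no bracket of length three, long signals can be shortened. Switching bounds of this kind are known for two vector fields \cite{ML}. The version needed here follows from a standard use of Carath\'eodory's theorem.

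\begin{proposition}\label{prop:two}
Let $\F$ be two-step, and let $X_1,\dots,X_m$ be complete. In a composition over $\F$ with $N$ controls, every state reached at time $T$ by a relaxed signal is reached at time $T$ by a finite signal with at most $N^2$ arcs.
\end{proposition}

\begin{proof}
The real Lie algebra generated by $\F$ has finite dimension and is nilpotent of step at most two. A finite-dimensional Lie algebra generated by complete vector fields integrates to a Lie group action \cite{P}. By the Baker--Campbell--Hausdorff formula, the end point of a finite signal depends only on the numbers $T_g$ and
\[
P_{gg'}=\iint_{s<t}u_g(s)u_{g'}(t)\,ds\,dt,\qquad g\neq g'.
\]
Fix $g$, and vary only the lengths of its arcs. The $N$ numbers $T_g$ and $P_{gg'}$, $g'\neq g$, are linear in these lengths. By Carath\'eodory's theorem for cones, they can be preserved with nonnegative lengths of which at most $N$ are positive. The numbers $P_{g'g}=T_gT_{g'}-P_{gg'}$ are then preserved too, and the remaining ones are unaffected. Treating each control in turn leaves at most $N^2$ arcs.

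The states reached at time $T$ with at most $N^2$ arcs form a compact set. Every relaxed trajectory is a uniform limit of trajectories of finite signals, so its end point belongs to this set.
\end{proof}

For two classes of fields, these results give an exact criterion. In both corollaries, \emph{reachability} is the question whether a given composition over $\F$ can be steered from one given rational state to another, with no bound on the time.

\begin{corollary}\label{cor:polynomial}
Suppose that $(s,z)\mapsto e^{s_1X_1+\dots+s_mX_m}z$ is a polynomial map on $\R^m\times\R^d$ with rational coefficients. For each of the three classes of signals, reachability is decidable if and only if $\F$ is two-step.
\end{corollary}

\begin{proof}
If $\F$ is two-step, Proposition~\ref{prop:two} reduces the question to finitely many polynomial systems in nonnegative real unknowns. These are decidable \cite{T}. Otherwise, a bracket of length three is nonzero at some rational point $z_0$. All initial and final states in Theorem~\ref{thm:main}, with $T=1$, are then rational. The reference component follows a nonconstant polynomial integral curve, which cannot be periodic. It therefore visits its target only at time $1$, and the theorem applies.
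\end{proof}

\begin{corollary}\label{cor:scalar}
Let $X_1,\dots,X_m$ be polynomial vector fields on $\R$ with rational coefficients. Reachability by finite signals is decidable if and only if $\dim\F\leq1$.
\end{corollary}

\begin{proof}
Let $X,Y\in\F$ be linearly independent. On an interval where $X\neq0$, choose a coordinate $\zeta$ with $X=\partial_\zeta$. Then $Y=p(\zeta)\partial_\zeta$ with $p$ nonconstant, and $[X,[X,Y]]=p''X$. If $p''=0$, then $[Y,[X,Y]]=-(p')^2X\neq0$. Hence some bracket of length three is nonzero at a rational point $z_0$. In the first part of Theorem~\ref{thm:main}, fix $T\in(0,1]$ such that the target is rational. The reference component is strictly monotone, so it visits this target only at time $T$. This proves undecidability.

Now let all fields be rational multiples of $f(z)\partial_z$. A component that starts at a zero of $f$ is constant. Any other component stays in its interval of $\{f\neq0\}$, and its target must lie in that interval. In the coordinates $\zeta_i=\int dz_i/f(z_i)$, the velocities are constant rational vectors and the domain is an open box. The target is reachable if and only if the required displacement lies in the cone of the velocities. Indeed, in that case a sufficiently fine zigzag along the segment stays in the box.

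The cone is described by computable rational inequalities. By partial fractions, each of them asks for the sign of a real number $\beta_0+\sum_j\beta_j\log\alpha_j$ with algebraic $\alpha_j,\beta_j$ and specified branches. Such a number is zero or exceeds an effectively computable positive bound in absolute value \cite[Theorem~3.1]{B}. Its sign is therefore decidable.
\end{proof}

\begin{remark}
Let $\F$ consist of the fields $Z\mapsto AZ$ on square matrices, with $A$ rational and strictly upper triangular. Taking $z_0$ to be the identity in the proof of Corollary~\ref{cor:polynomial} sharpens the undecidability result of \cite{OPSW}. For rational block diagonal generators with such blocks, membership in the matrix-exponential semigroup is decidable for blocks of size $3$ and undecidable for blocks of size $4$.
\end{remark}

\section{Illustrative Example}\label{sec:example}

Theorem~\ref{thm:main} applies to familiar systems. For a kinematic unicycle, the fields $X=\partial_\vartheta$ and $Y=\cos\vartheta\,\partial_x+\sin\vartheta\,\partial_y$ satisfy $[X,[X,Y]]=-Y$. Consider a fleet that starts in one pose, where each broadcast command assigns a rational signed speed and turning rate to every vehicle. It is undecidable whether finitely many commands can bring the fleet to a common pose at time $1$.

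The theorem uses coefficients of both signs. The following example shows that, for affine components, undecidability remains when every mode is stable. The components may be thought of as the temperatures of separate rooms with a common selector of heating modes, as in \cite{W}.

\begin{proposition}\label{prop:stable}
Consider decoupled scalar systems
\[
\dot z_i=-a_{i,g}z_i+b_{i,g},\qquad a_{i,g}\in\mathbb Q_{>0},\quad b_{i,g}\in\{0,1\}.
\]
Reachability between rational states, with no bound on the time, is undecidable for each of the three classes of signals. The numbers of components and controls can be fixed.
\end{proposition}

\begin{proof}
Use Problem~A for finite signals and Problem~B for the other two classes. Take $\nu$, $\eta$, $\Lambda_h$ and the controls from Procedure~\ref{proc:composition}, and add one further pause. Keep only the equations \eqref{eq:b1} and \eqref{eq:b2}. Let $K$ be an integer larger than all $|\gamma_g|$ and $|\lambda(v_g)|$, and put $\beta=\nu/(8K)$.

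The reference component is $\dot z=-Kz$, and the balance components are $\dot z=-(K+\gamma_g)z$. Each must go from $1$ to $1/2$. This happens exactly when $T=(\ln2)/K$ and the retained equations hold. For $h\in H$, $\lambda\in\Lambda_h$ and $r\in\{-1,0,1\}$, the monitor
\[
\dot z^r=-\bigl(K-r\lambda(v_g)\bigr)z^r+\chi(g\in\{h,\hat h\})
\]
must go from $0$ to $\beta$. Let $x$ be defined as in the proof of Theorem~\ref{thm:main}. Equation \eqref{eq:b1} gives $x(T)=0$, and hence
\begin{equation}\label{eq:stable}
z^r(T)=\int_0^Te^{-K(T-t)}e^{-r\lambda(x(t))}(u_h+u_{\hat h})\,dt.
\end{equation}
If the target is reached, then
\[
0=z^1(T)+z^{-1}(T)-2z^0(T)=2\int_0^Te^{-K(T-t)}\bigl(\cosh\lambda(x(t))-1\bigr)(u_h+u_{\hat h})\,dt.
\]
The integrand is nonnegative, so the signal is legal and solves the chosen problem.

Conversely, scale a solution from Corollary~\ref{cor:problems} by $\eta T$. It lasts at most $8\eta T<\beta$ time units. For a given $h$, its contribution to \eqref{eq:stable} is less than $\beta$ and is independent of $\lambda$ and $r$. Apply each pause $\hat h$ until this contribution equals $\beta$. The weight $e^{-K(T-t)}$ is at least $1/2$, so each pause lasts at most $2\beta$. The time used is at most $\beta+2\beta/\nu\leq3/(8K)<T$. Filling the remaining time with the additional pause brings every component to its target. Corollary~\ref{cor:problems} completes the proof.
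\end{proof}

\section{Conclusion}\label{sec:conclusion}

Controller synthesis has been shown to be undecidable for the timed game abstractions of \cite{SW}. This holds for a fixed decoupled plant, at most four slices per component, and the objective of reaching a box by a deadline. Hence no tool that supports the extended update maps can be both exact and terminating on all of these games.

The same phenomenon occurs for compositions of any smooth components with a nonzero bracket of length three. For complete fields without such a bracket, a quadratic number of switches suffices. The smallest numbers of components and controls that give undecidability have not been determined here.

\end{document}
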